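# How Much Do More Villages Help? The Limits of Testing for Differences in Network Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** How small a change in link formation can be detected when two networks are observed in each of many villages? Auerbach (2022) measures the change by an $\infty\to1$ operator norm and gives a power guarantee when it is large relative to the noise. This paper determines how far that requirement can be relaxed. There are $V$ villages of $n$ agents, links are independent and present with probability at most $p$, and the change may vary freely across pairs and villages. Suppose that $1\le np\le n^{1-\delta}$ for a fixed $\delta>0$ and that $V$ is at most polynomial in $n$. In units of the worst-case noise level $Vn\sqrt{np}$, the smallest uniformly detectable change is

$$\min_{k=4,6,8,\dots}\ \max\left\{V^{-1/(2k)},\ \sqrt p\;n^{1/k}\right\}.$$

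This holds up to constants when $np\le n^{1/6}$, and up to a factor of order $\sqrt{\ln n}$ otherwise. The rate is a staircase: stretches of polynomial decay in $V$ alternate with plateaus on which polynomially many more villages leave it unchanged. An exact polynomial-time randomization test attains the rate. The lower bound hides a large eigenvalue in a random matrix whose low-order moments are almost exactly Gaussian.

## 1 Introduction

This paper derives the detection boundary for the two-sample network testing problem of Auerbach (2022) when the data come from many separate villages. Auerbach's power guarantee requires that the $\infty\to1$ distance between two random graph models be large relative to a noise level $\sigma$. His Theorem 3 argues that, over all models, this requirement is close to necessary for his test.

Many surveys have more structure than an arbitrary model. The data of Banerjee et al. (2013), from which Auerbach analyzes one village, cover 75 of them. Can changes that are far below the noise level in every village be detected by pooling villages? Averaging adjacency matrices does not help, because each village has its own agents and its own pattern of changes. I show that pooling nevertheless relaxes the requirement by a polynomial factor, and I determine the exponent.

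Section 2 describes the model, the testing problem, and earlier work. Section 3 recalls the randomization procedure. Section 4 gives a family of test statistics and a lower bound that applies to every test. Section 5 works out two cases. Proofs are in the appendix.

The key result is that the value of more villages is irregular. Take villages of $n$ agents with link probabilities at most of order $1/n$. Relative to the noise, the detectable change falls as $V^{-1/8}$ until $V=n^2$. No test improves on it by more than a constant factor until $V=n^3$. It then falls as $V^{-1/12}$ until $V=n^4$, stalls again, and continues to alternate in this way.

Intuitively, a change of relative size $\lambda$ creates an eigenvalue of relative size $\lambda$ in the matrix of differences in link probabilities. Signed closed walks of length $k$ pick up its $k$th power, and $V$ villages reveal it once $\lambda^k$ exceeds $V^{-1/2}$. But the same matrix can have about $n$ other eigenvalues of relative size $\sqrt p$, produced by idiosyncratic changes that cannot be told apart from sampling noise. Moving these slightly cancels the first $k$ powers of the large eigenvalue, provided $\lambda^k$ is small compared with $np^{k/2}$. The researcher must then use longer walks, which need more villages. The main work is to show that, after this cancellation, no other feature of the data reveals the change.

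## 2 Framework

### 2.1 Model

There are $N=nV$ agents, divided into $V$ villages of size $n\ge2$. For $t=1,2$, the symmetric matrix $D_t$ has zero diagonal and records real-valued link weights. The variables $\{D_{ij,t}\}_{i<j,\,t=1,2}$ are independent, and $F_{ij,t}$ is the distribution function of $D_{ij,t}$.

The class $\mathcal F$ consists of all pairs $(F_1,F_2)$ such that $D_{ij,t}=0$ when $i$ and $j$ are in different villages, and

$$P(D_{ij,t}\ne0)\le p$$

when they are in the same village. Here $0<p\le1$, so $d=np$ bounds the expected degrees. No rank, smoothness, or homogeneity restriction is imposed.

### 2.2 Testing problem

The null hypothesis is $H_0:F_1=F_2$. Following Auerbach (2022), a violation is measured by

$$T_{\infty\to1}(F_1,F_2)=\sup_{s\in\mathbb R}\|F_1(s)-F_2(s)\|_{\infty\to1},\qquad \|M\|_{\infty\to1}=\max_{\|\varphi\|_\infty\le1}\|M\varphi\|_1 .$$

Write $\Delta(s)=\mathbb 1\{D_1\le s\}-\mathbb 1\{D_2\le s\}$, entry by entry. His noise level is

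$$\sigma=\sup_s\sum_i\Big(\sum_jE\Delta_{ij}(s)^2\Big)^{1/2}.$$

On $\mathcal F$ it is at most $\sqrt2N\sqrt d$, and it is at least $N\sqrt d/2$ for every model used in the lower bounds below. I therefore define the *effect size* as

$$\lambda(F_1,F_2)=\frac{T_{\infty\to1}(F_1,F_2)}{N\sqrt d}.$$

When $\sigma$ is of order $N\sqrt d$, Auerbach's requirement $T_{\infty\to1}/\sigma\to\infty$ reads $\lambda\to\infty$, whatever the number of villages.

Fix $0<\alpha<\beta<1$. The *detection boundary* $\lambda^\star$ is the infimum of the numbers $\lambda$ for which some test, possibly randomized, has size at most $\alpha$ on $\mathcal F$ and power at least $\beta$ against every member of $\mathcal F$ with effect size at least $\lambda$.

Related boundaries have been derived for one pair of networks and for repeated draws from one pair of models. Ghoshdastidar et al. (2020) study $m$ identically distributed draws under the same cap on link probabilities. Outside the ultra-sparse regime, their boundary in the $2\to2$ norm is $\sqrt{d/m}$ up to logarithms. Chatterjee et al. (2023) and Dan (2026) treat entrywise norms. Jin et al. (2024) use signed four-cycles to compare two networks from a mixed-membership model, and show that the boundary lies at a constant signal-to-noise ratio. They also define statistics based on longer cycles and leave open whether these improve power uniformly. Garg et al. (2023) study testing with non-identically distributed samples, for hypotheses about the average distribution. To my knowledge, neither the boundary for heterogeneous villages nor its plateaus have been derived before.

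### 2.3 Example applications

*Link heterogeneity or change over time.* The two networks are the answers to two survey questions, or two waves of one question, in each of $V$ villages or schools.

*Stationarity.* One unweighted network is observed in $2V$ independent periods. Periods $2v-1$ and $2v$ play the role of village $v$, so that the effect size is a normalized average distance between paired periods. Both bounds below apply, because the null model in the lower bound is stationary.

*Specification testing.* In the lower bound, $F_2$ is the same Erdős–Rényi model in every village. The bound therefore holds even if the researcher knows $F_2$.

## 3 Randomization procedure

I use the procedure of Auerbach (2022). For $r=1,\dots,R$, form $(D_1^r,D_2^r)$ by swapping $D_{ij,1}$ and $D_{ij,2}$ with probability $1/2$, independently across pairs and across $r$. Given a statistic $W$, reject $H_0$ if

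$$\frac{1+\#\{r:W(D_1^r,D_2^r)\ge W(D_1,D_2)\}}{R+1}\le\alpha .$$

Under $H_0$ the swaps preserve the law of the data, so the size is at most $\alpha$ (Lehmann and Romano 2006, Chapter 15). This remains true if $W$ is drawn at random, independently of the data, and then held fixed.

## 4 Tests based on signed closed walks

### 4.1 Specification

Fix an even integer $k\ge4$. Give each pair of agents an independent uniform color in $\{1,\dots,k\}$. Let $\Delta^{(a)}(s)$ keep the entries of $\Delta(s)$ that have color $a$ and set the others to zero. The statistic is

$$W_k(D_1,D_2)=\max_{s\in\mathbb R}\ \operatorname{tr}\left[\Delta^{(1)}(s)\Delta^{(2)}(s)\cdots\Delta^{(k)}(s)\right].$$

The same colors are used in every randomization. The statistic does not depend on $p$. It takes $O(kVn^3)$ operations at each distinct observed value of the link weights.

Signed cycle counts are a standard tool (Bubeck et al. 2016; Jin et al. 2024). The colors, which adapt an idea of Alon et al. (1995), prevent a walk from using a pair twice.

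### 4.2 Power and its limits

#### 4.2.1 Assumptions and constructions

**Assumptions:** For fixed $\delta\in(0,1)$ and $K>0$,

$$1\le d\le n^{1-\delta}\quad\text{and}\quad V\le n^K.\qquad\square$$

**Constructions:** For $\ell\ge1$,

$$a_k=V^{-1/(2k)},\qquad b_k=\sqrt p\;n^{1/k},\qquad \psi(\ell)=\min_{k=4,6,8,\dots}\max\{a_k,\ b_k/\ell\}.\qquad\square$$

In words, $a_k$ is the effect size at which walks of length $k$ overcome sampling error, and $b_k$ is the largest effect size that can be hidden from them. The first is nondecreasing in $k$ and the second is decreasing. Under the Assumptions, $a_k>b_k$ once $k\delta>K+2$. The minimum is therefore attained at some $k$ that is bounded in terms of $\delta$ and $K$.

#### 4.2.2 Results

The first result holds for all $n$, $V$, and $p$, and for weighted networks.

**Theorem 1:** For each even $k\ge4$ there is a constant $C_k$ with the following property. Let $\alpha R\ge2$ and $\Gamma\ge1$. The test based on $W_k$ has power at least $1-C_k/(\alpha\Gamma^2)$ against every $(F_1,F_2)\in\mathcal F$ with

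$$\lambda(F_1,F_2)\ge\Gamma\max\{a_k,b_k\}.\qquad\square$$

The main result is a converse. It applies to all tests, whatever their computational cost, and its proof uses only unweighted networks.

**Theorem 2:** Under the Assumptions there is a constant $c>0$, depending only on $\alpha,\beta,\delta,K$, such that for all large $n$:

(i) $\lambda^\star\ge c\,\psi(\sqrt{\ln n})$;

(ii) if $d\le n^{1/6}$, then $\lambda^\star\ge c\,\psi(1)$. $\square$

Since $\psi(\ell)\ge\psi(1)/\ell$, the two theorems give the rate in the abstract.

**Corollary:** Under the Assumptions there are constants $c,C>0$, depending only on $\alpha,\beta,\delta,K$, such that for all large $n$

$$\frac{c\,\psi(1)}{\sqrt{\ln n}}\le\lambda^\star\le C\,\psi(1).$$

If $d\le n^{1/6}$, the factor $\sqrt{\ln n}$ can be dropped. $\square$

For denser networks the logarithm matters only on or near a plateau. If $b_{k+2}\le a_{k+2}\le b_k/\sqrt{\ln n}$ for an even $k\ge2$, both bounds are of order $a_{k+2}$. The researcher also need not know the best $k$: a Bonferroni combination of the boundedly many candidates attains the same rate.

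The staircase has a floor, which needs neither of the Assumptions.

**Theorem 3:** For all $n\ge2$, $V$, and $p$, we have $\lambda^\star\ge\sqrt p/8$. If $d\ge1$, $n\to\infty$, and $\ln V/\ln n\to\infty$, then $\lambda^\star=\sqrt p\;n^{o(1)}$. $\square$

The floor is elementary. It uses independent random signs, as in the known impossibility of Frobenius norm testing from one draw (Ghoshdastidar et al. 2020). The first slope, $V^{-1/8}$, comes from the usual planted partition. The plateaus and all later slopes need a new construction.

That construction follows the moment-matching principle of Lepski et al. (1999) and Cai and Low (2011). Fanizza et al. (2026) apply this principle to unitarily invariant ensembles in quantum spectrum estimation. Chen and Li (2026) show that adding noise to a matrix with $C\ln n$-wise independent Gaussian entries makes its spectrum indistinguishable from that of a Gaussian matrix. The present problem has three further requirements. With only $k$ matched moments, the hidden eigenvalue must reach order $n^{1/2+1/k}$. The entries must be bounded, so that they can perturb probabilities. And the divergence in one village must be bounded at the right polynomial order, because it is multiplied by $V$.

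## 5 Two illustrations

The first illustration has $d\ge1$ fixed. Table 1 lists the first steps. Every entry is sharp up to constants.

**Table 1: The detection boundary with bounded expected degrees**

| Number of villages | Order of $\lambda^\star$ | Attained by |
|---|---|---|
| $1\le V\le n^2$ | $V^{-1/8}$ | $W_4$ |
| $n^2\le V\le n^3$ | $n^{-1/4}$ | $W_4$ |
| $n^3\le V\le n^4$ | $V^{-1/12}$ | $W_6$ |
| $n^4\le V\le n^{16/3}$ | $n^{-1/3}$ | $W_6$ |
| $n^{16/3}\le V\le n^6$ | $V^{-1/16}$ | $W_8$ |
| $n^6\le V\le n^{15/2}$ | $n^{-3/8}$ | $W_8$ |

Every even $k\ge4$ contributes a plateau of height $n^{1/k-1/2}$ on the range $n^{k-2}\le V\le n^{k-4/k}$. On a logarithmic scale, the plateaus take up an ever larger share of the range of $V$.

The second illustration shows that a plateau does not require more villages than there are agents in a village. Let $d=n^{2/5}$. The boundary falls as $V^{-1/8}$ until $V=n^{2/5}$. It stays at $n^{-1/20}$ until $V=n^{3/5}$, and then starts to fall as $V^{-1/12}$. These statements hold up to the factor $\sqrt{\ln n}$ in the Corollary.

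## 6 Conclusion

This paper considers two-sample network testing with many heterogeneous villages. Changes far below the noise level can be detected, and under the Assumptions the best possible exponent follows a staircase in the number of villages. I have not closed the $\sqrt{\ln n}$ gap for $d>n^{1/6}$ or optimized the constants. I have also not determined how much of the improvement Auerbach's own semidefinite statistic achieves.

## A Proofs

The letter $e$ denotes a pair $\{i,j\}$ with $i<j$. For a set $H$ of pairs, $A^H=\prod_{e\in H}A_e$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A prime on a random object denotes an independent copy. Unless stated otherwise, $C$ depends only on $k$ and may change from line to line.

### A.1 Theorem 1

**Lemma 1:** For every $(F_1,F_2)\in\mathcal F$, we have $E\,W_k(D_1^r,D_2^r)^2\le50V(2d)^k$. $\square$

**Proof of Lemma 1:** Condition on the data and the colors. Let $l_e$ and $u_e$ be the smaller and the larger of $D_{e,1}$ and $D_{e,2}$. After randomization, the entry $e$ of $\Delta(s)$ is $\epsilon_e\mathbb 1\{l_e\le s<u_e\}$, where the $\epsilon_e$ are independent uniform signs.

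Consider closed walks $w$ of length $k$ whose $a$th step has color $a$. Put $l_w=\max_{e\in w}l_e$ and $u_w=\min_{e\in w}u_e$. Let $\mathcal W$ contain the walks with $l_w<u_w$, and let $\Sigma=\sum_{w\in\mathcal W}\epsilon^w$. The trace at $s$ equals

$$\sum_{w\in\mathcal W}\epsilon^w\big(\mathbb 1\{l_w\le s\}+\mathbb 1\{s<u_w\}-1\big)=E[\Sigma\mid\epsilon_e:l_e\le s]+E[\Sigma\mid\epsilon_e:u_e>s]-\Sigma .$$

The first term is a martingale as $s$ increases, and the second is a martingale as $s$ decreases. By Doob's inequality, the maximum over $s$ has $L^2$ norm at most $5(E\Sigma^2)^{1/2}$.

Each walk uses $k$ distinct pairs, and at most two walks use the same set of pairs. Hence $E\Sigma^2\le2|\mathcal W|$. Every pair in a walk of $\mathcal W$ has $D_{e,1}\neq D_{e,2}$, so $E|\mathcal W|\le Vn^k(2p)^k$. $\square$

**Proof of Theorem 1:** Write $\lambda=\lambda(F_1,F_2)$. Choose $s$ such that $M=E\Delta(s)$ satisfies $\|M\|_{\infty\to1}\ge\lambda N\sqrt d/2$. The matrix $M$ has diagonal blocks $M_v$, and its entries are at most $p$ in absolute value. Let $\|\cdot\|_{(k)}$ be the Schatten $k$-norm, and put $\mu=\|M\|_{(k)}$. Since

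$$\|M\|_{\infty\to1}=\sum_v\|M_v\|_{\infty\to1}\le n\sum_v\|M_v\|\le nV^{1-1/k}\mu,$$

we have $\mu\ge\lambda\sqrt d\,V^{1/k}/2$. The hypothesis on $\lambda$ then gives

$$\mu^k\ge(\Gamma/2)^kVn^{k/2+1}p^k,\qquad \mu^{2k}\ge(\Gamma/2)^{2k}Vd^k,\qquad \mu^2\ge(\Gamma/2)^2d. \tag{1}$$

The first step is to bound the mean of the trace given the colors. Let $M^{(a)}$ be the part of $M$ with color $a$, and write $kM^{(a)}=M+Z_a$. Above the diagonal, $Z_a$ has independent centered entries bounded by $kp$. Only closed walks that repeat each of their pairs contribute to $E\operatorname{tr}Z_a^k$, and these visit at most $k/2+1$ agents. Thus $E\|Z_a\|_{(k)}^k\le CVn^{k/2+1}p^k$. By (1) and Markov's inequality,

$$\max_a\|Z_a\|_{(k)}\le\mu/(4k) \tag{2}$$

with probability at least $1-C\Gamma^{-k}$. Fix colors that satisfy (2). Because $k$ is even, $\operatorname{tr}M^k=\mu^k$. Hölder's inequality shows that the conditional mean of the trace at $s$ is

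$$\operatorname{tr}\prod_aM^{(a)}\ \ge\ k^{-k}\mu^k\left[2-\left(1+\tfrac1{4k}\right)^k\right]\ \ge\ \frac{\mu^k}{2k^k}.$$

The second step is to bound the conditional variance. Put $\theta_v=\max_a\|M_v^{(a)}\|$. In village $v$, split each factor into its mean and its noise. The centered trace is a sum of $2^k-1$ terms of the form

$$\operatorname{tr}(\Xi_1Q_1\cdots\Xi_mQ_m),\qquad 1\le m\le k.$$

The $\Xi_l$ are independent noise matrices. Each $Q_l$ is a product, possibly empty, of mean matrices, with $k-m$ factors in total.

Viewed as a vector, each $\Xi_l$ has covariance matrix of norm at most $4p$. The displayed term is a linear form in $\Xi_1\otimes\cdots\otimes\Xi_m$, and its coefficients have squared norm $\prod_l\|Q_l\|_F^2\le n^m\theta_v^{2(k-m)}$. Its second moment is therefore at most $(4d)^m\theta_v^{2(k-m)}$.

By (2), $\sum_v\theta_v^k\le\sum_a\|M^{(a)}\|_{(k)}^k\le C\mu^k$. Villages are independent and $2k-2\ge k$, so the conditional variance is at most

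$$C\sum_v\left(d^k+d\,\theta_v^{2k-2}\right)\le C\left(Vd^k+d\mu^{2k-2}\right)\le C\Gamma^{-2}\mu^{2k}.$$

By Chebyshev's inequality, $W_k(D_1,D_2)\ge\mu^k/(4k^k)$ with probability at least $1-C\Gamma^{-2}$.

The last step concerns the reference distribution. By Lemma 1 and (1), each randomized statistic reaches $\mu^k/(4k^k)$ with probability at most $C\Gamma^{-2k}$. By Markov's inequality, more than $\alpha R/2$ of them do so with probability at most $C\Gamma^{-2k}/\alpha$. Outside these exceptional events the test rejects, because $1+\alpha R/2\le\alpha R$. $\square$

### A.2 Theorem 2

Lemma 2 reduces the problem to constructing one bounded random matrix. Lemmas 3 and 4 construct a Hermitian matrix with a hidden eigenvalue. Lemma 5 shows that the signal survives when its entries are made bounded.

**Notation and standard facts.** Let $\mathrm{He}_b$ be the monic Hermite polynomials for the standard normal law, and let $h_b=\mathrm{He}_b/\sqrt{b!}$. Identify the $n\times n$ Hermitian matrices with $\mathbb R^{n^2}$ through the orthonormal coordinates $X_{ii}$, $\sqrt2\operatorname{Re}X_{ij}$, and $\sqrt2\operatorname{Im}X_{ij}$. For a multi-index $\mathbf a$, let $h_{\mathbf a}$ be the corresponding product of Hermite polynomials in these coordinates. For a bounded random Hermitian matrix $X$, define

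$$w_j(X)=\sum_{|\mathbf a|=j}\big(Eh_{\mathbf a}(X)\big)^2 .$$

Throughout, $U$ is a Haar unitary matrix. The following facts are used.

(F1) *Mehler's formula.* For $0<\rho<1$,

$$\mathcal K_\rho(y,z):=\sum_m\rho^mh_m(y)h_m(z)=\frac1{\sqrt{1-\rho^2}}\exp\left(\frac{2\rho yz-\rho^2(y^2+z^2)}{2(1-\rho^2)}\right).$$

(F2) *The Harish-Chandra–Itzykson–Zuber integral and its expansion* (Itzykson and Zuber 1980). If $Z$ is Hermitian with distinct eigenvalues $z_i$, and $t>0$, then

$$E\exp(t\operatorname{tr}ZUZU^*)=\frac{\det[\exp(tz_iz_j)]\ \prod_{b<n}b!}{t^{n(n-1)/2}\prod_{i<j}(z_i-z_j)^2}.$$

For every Hermitian $Z$,

$$\frac{E(\operatorname{tr}ZUZU^*)^j}{j!}=\sum_\kappa\frac{s_\kappa(Z)^2}{\prod_{(a,b)\in\kappa}(n+b-a)} .$$

Here $\kappa$ runs over partitions of $j$ with at most $n$ rows, $(a,b)$ is the cell in row $a$ and column $b$, and $s_\kappa$ is the Schur polynomial. By Cauchy's identity (Macdonald 1995, Section I.4), $\sum_\kappa s_\kappa(Z)^2$ is the average, over permutations of $j$ letters, of $\prod_{\text{cycles }o}(\operatorname{tr}Z^{|o|})^2$.

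(F3) *Hypercontractivity* (O'Donnell 2014, Chapters 9 and 11). A polynomial $f$ of degree at most $j$ in independent Gaussians or uniform signs satisfies $\|f\|_{L^q}\le(q-1)^{j/2}\|f\|_{L^2}$ for $q\ge2$.

(F4) *Concentration* (Meckes 2019, Chapter 5). If $f$ is $\theta$-Lipschitz on the unitary group in the Frobenius norm, then $E\exp(f(U)-Ef(U))\le\exp(C\theta^2/n)$ for an absolute constant $C$.

(F5) *The Gaussian unitary ensemble* (Anderson et al. 2010, Chapter 2). Let $G$ have independent standard normal coordinates. Its unordered eigenvalues $g_i$ have density $\det[h_b(g_i)]_{b<n}^2/n!$ relative to the standard Gaussian measure. Fix $m$ and $\varepsilon>0$. Outside an event of probability exponentially small in $n$, we have $\max_i|g_i|\le3\sqrt n$, and the first $m$ empirical moments of the $g_i/\sqrt n$ are within $\varepsilon$ of those of the semicircle law.

I also use the following consequence of $n!\ge(n/3)^n$:

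$$n(n-1)\cdots(n-j+1)\ge(n/3)^j\qquad(0\le j\le n). \tag{3}$$

For a random symmetric $n\times n$ matrix $A$ with zero diagonal and entries in $[-1,1]$, define

$$\chi(A)=\sum_{H\ne\emptyset}p^{|H|}(EA^H)^2=E\prod_e(1+pA_eA'_e)-1 .$$

**Lemma 2:** There is a constant $\gamma>0$, depending only on $\beta-\alpha$, with the following property. If $V\chi(A)\le\gamma$ and $P(\|A\|_{\infty\to1}\ge\theta n^{3/2})\ge1-\gamma$, then $\lambda^\star\ge\theta\sqrt p/4$. $\square$

**Proof of Lemma 2:** Under the null, let every within-village link in both networks be Bernoulli with mean $\pi=p/2$. Under the alternative, draw an independent copy of $A$ for each village, and change the link probabilities of the first network to $\pi(1+A_e)$. All these models belong to $\mathcal F$.

In one village, the likelihood ratio of the mixture to the null is

$$E_A\prod_e\left(1+A_e\frac{D_{e,1}-\pi}{1-\pi}\right).$$

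Its second moment under the null is $\sum_H(\pi/(1-\pi))^{|H|}(EA^H)^2\le1+\chi(A)$. By independence across villages and the Cauchy–Schwarz inequality, a test of size $\alpha$ has average power at most $\alpha+\sqrt{\exp(\gamma)-1}$.

By Markov's inequality, with probability at least $1-2\gamma$, at least half of the villages have $\|A\|_{\infty\to1}\ge\theta n^{3/2}$. The effect size is then at least $\theta\sqrt p/4$. A test with power $\beta$ against all such models has average power at least $\beta-2\gamma$. This is a contradiction when $\gamma$ is small. $\square$

For $x\in\mathbb R^n$, let $P_x(z)=\prod_i(z-x_i)$. For $\Lambda\ge1$, define a norm on polynomials of degree at most $n$ by

$$\Big|\sum_{b\le n}f_b\mathrm{He}_b\Big|_\Lambda=\sum_{b\le n}|f_b|\,(\Lambda\sqrt n)^{b-n}.$$

The next lemma shows that this one norm of the characteristic polynomial controls every $w_j$, with no further dependence on $n$. Its opening identity is the standard computation behind the transition density of Dyson's Brownian motion (see Johansson 2001).

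**Lemma 3:** If $|P_x|_\Lambda<4$, then $X=U\operatorname{diag}(x)U^*$ satisfies $w_j(X)\le(40\Lambda)^{2j}$ for every $j\ge1$. $\square$

**Proof of Lemma 3:** By continuity, assume that the $x_i$ are distinct. Apply (F1) to all $n^2$ coordinates of $X$ and $X'$, and take expectations. Then apply (F2) with $t=\rho/(1-\rho^2)$. Since $\det[h_b(x_i)]_{b<n}^2=\prod_{i<j}(x_i-x_j)^2/\prod_{b<n}b!$, the result is

$$\sum_{j\ge0}\rho^jw_j(X)=\rho^{-n(n-1)/2}\,\frac{\det[\mathcal K_\rho(x_i,x_j)]}{\det[h_b(x_i)]_{b<n}^2}.$$

Let $\sum_{b<n}q_{mb}h_b$ be the remainder of $h_m$ on division by $P_x$. It agrees with $h_m$ at each $x_i$, and $q_{mb}=\mathbb 1\{m=b\}$ for $m<n$. Substituting the remainders into the series for $\mathcal K_\rho$ gives

$$\sum_{j\ge0}\rho^jw_j(X)=\det\Big[\mathbb 1\{a=b\}+\sum_{m\ge n}\rho^{m-(a+b)/2}q_{ma}q_{mb}\Big]_{a,b<n}\le\exp\Big(\sum_{m\ge n>b}\rho^{m-b}q_{mb}^2\Big). \tag{4}$$

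The inequality is $\det(I+Q)\le\exp(\operatorname{tr}Q)$ for positive semidefinite $Q$.

It remains to bound the $q_{mb}$. Put $\Theta=7\Lambda$ and write $P_x=\sum_bf_b\mathrm{He}_b$. By (3) and $4\sqrt3<7$,

$$|q_{nb}|=|f_b|\sqrt{b!/n!}\le4(\sqrt3\Lambda)^{n-b}\le\Theta^{n-b}.$$

Reduce the recurrence $zh_m=\sqrt{m+1}\,h_{m+1}+\sqrt m\,h_{m-1}$ modulo $P_x$. With $q_{m,-1}=q_{m,n}=0$, this gives

$$\sqrt{m+1}\,q_{m+1,b}=\sqrt b\,q_{m,b-1}+\sqrt{b+1}\,q_{m,b+1}+\sqrt n\,q_{m,n-1}q_{nb}-\sqrt m\,q_{m-1,b}.$$

For $m\ge n$, each square root on the right is at most $\sqrt{m+1}$. Also $|q_{n-1,b}|\le\Theta^{n-1-b}$. Induction therefore gives $|q_{mb}|\le4^{m-n}\Theta^{m-b}$ for all $m\ge n$.

Take $\rho=1/(32\Theta^2)$. At most $j$ pairs $(m,b)$ in (4) have $m-b=j$, and they satisfy $m-n\le j-1$. The exponent in (4) is thus at most $\sum_{j\ge1}j\,16^{j-1}32^{-j}=1/8$. Since $w_0=1$, we get $\rho^jw_j\le\exp(1/8)-1<1$. Finally, $32\Theta^2\le(40\Lambda)^2$. $\square$

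**Lemma 4:** Fix an even $k\ge4$. There are constants $c_1\in(0,1]$ and $C_1\ge1$, depending only on $k$, such that the following holds for all large $n$ and all

$$n^{1/(2k)}\le L\le c_1n^{1/k}.$$

There is a random $x\in\mathbb R^n$ with $x_1=L\sqrt n$ and $|x_i|\le4\sqrt n$ for $i\ge2$, for which $X=\zeta U\operatorname{diag}(x)U^*$ satisfies

$$\sum_{j=1}^{k+1}w_j(X)\le4\cdot2^{-L}\qquad\text{and}\qquad w_j(X)\le(C_1L)^{2j}\ \text{ for all }j\ge1.$$

Here $\zeta$ is a uniform sign, and $x$, $U$, $\zeta$ are independent. $\square$

**Proof of Lemma 4:** The proof has four steps.

*Step 1: a regular Gaussian spectrum.* Let $g_1\ge\dots\ge g_n$ be the eigenvalues of $G$, and put $u=g/\sqrt n$. The $k\times k$ moment matrix of the semicircle law is positive definite. Call its smallest eigenvalue $3\tau$. Let $\mathcal G$ be the event that

- $\max_i|u_i|\le3$;
- the matrix $[n^{-1}\sum_iu_i^{a+b}]_{a,b=0}^{k-1}$ has smallest eigenvalue at least $2\tau$;
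- $|P_g|_L<2$.

By (F5), the first two conditions fail with probability exponentially small in $n$.

For the third, write $P_g=\sum_bf_b\mathrm{He}_b$, where $f_n=1$. By Cramer's rule, for $b<n$,

$$f_b\sqrt{b!/n!}=\pm\frac{\det[h_a(g_i)]_{a\le n,\,a\ne b}}{\det[h_a(g_i)]_{a<n}} .$$

The density in (F5) and the orthonormality of the $h_a$ show that this ratio has second moment one. So $Ef_b^2=n!/b!\le n^{n-b}$. Moreover, $f_b$ is a polynomial of degree at most $n-b$ in the entries of $G$. By (F3) with $q=L$ and Minkowski's inequality,

$$\Big(E\,(|P_g|_L-1)^L\Big)^{1/L}\le\sum_{j\ge1}L^{-j/2}\le\frac12 .$$

Markov's inequality now gives $P(\mathcal G^c)\le2\cdot2^{-L}$ for large $n$. From here on, draw $g$ conditionally on $\mathcal G$.

*Step 2: planting an eigenvalue and restoring $k$ power sums.* For $z=(z_0,\dots,z_{k-1})\in\mathbb R^k$, set

$$y_1=L,\qquad y_i=u_i+\sum_{b<k}z_bu_i^b\quad(i\ge2).$$

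The first $k$ power sums of $y$ and $u$ agree exactly when $\Psi(z)=\omega$, where

$$\Psi_m(z)=\frac1{mn}\sum_{i\ge2}(y_i^m-u_i^m),\qquad\omega_m=\frac{u_1^m-L^m}{mn},\qquad m=1,\dots,k.$$

We have $\Psi(0)=0$ and $\|\omega\|_2\le CL^k/n\le Cc_1^k$. The Jacobian of $\Psi$ at zero is $J=[n^{-1}\sum_{i\ge2}u_i^{m-1+b}]$. It differs from the moment matrix of Step 1 by $O(1/n)$, so $\|J^{-1}\|\le1/\tau$. The second derivatives of $\Psi$ are bounded by $C$ on the unit ball.

If $c_1$ is small, the map $z\mapsto z-J^{-1}(\Psi(z)-\omega)$ is therefore a $\frac12$-contraction of the ball of radius $2\|\omega\|_2/\tau$ into itself. Use its fixed point to define $y$, and put $x=\sqrt n\,y$. After decreasing $c_1$ if necessary, $|y_i-u_i|\le CL^k/n\le1$ for $i\ge2$. This gives the stated bounds on $x$.

For $m>k$, the $m$th power sums of $y$ and $u$ differ by at most $L^m+3^m+Cm4^{m-1}L^k$. Hence there is a constant $C_0\ge1$, depending only on $k$, such that

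$$\sum_ix_i^m=\sum_ig_i^m\quad(m\le k),\qquad\Big|\sum_ix_i^m-\sum_ig_i^m\Big|\le(C_0L\sqrt n)^m\quad(m>k). \tag{5}$$

*Step 3: all orders.* As formal series in $1/z$,

$$\frac{P_x(z)}{P_g(z)}=\exp\Big(-\sum_{m\ge1}\frac{\sum_i(x_i^m-g_i^m)}{mz^m}\Big)=\sum_{m\ge0}\nu_mz^{-m}.$$

Comparing coefficients with $\exp(\sum_m\theta^m/m)=\sum_m\theta^m$ and using (5) gives $|\nu_m|\le(C_0L\sqrt n)^m$. Define the operator $S$ by $(SP)(z)=(P(z)-P(0))/z$. Multiplying the series by $P_g$ and taking polynomial parts gives

$$P_x=\sum_{m=0}^n\nu_mS^mP_g .$$

Put $\Lambda=4C_0L$. We have $S\,\mathrm{He}_0=0$, $S\,\mathrm{He}_1=\mathrm{He}_0$, and $S\,\mathrm{He}_b=\mathrm{He}_{b-1}-(b-1)S\,\mathrm{He}_{b-2}$. Since $\Lambda^2\ge2$, induction gives $|S\,\mathrm{He}_b|_\Lambda\le2(\Lambda\sqrt n)^{b-1-n}$ for $b\le n$. So $S$ has operator norm at most $2/(\Lambda\sqrt n)$, and

$$|P_x|_\Lambda\le\sum_{m\ge0}2^{-m}|P_g|_\Lambda\le2|P_g|_L<4 .$$

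Lemma 3 applies conditionally on $x$. Jensen's inequality preserves its bound when $x$ is averaged out. Multiplication by $\zeta$ leaves $w_j$ unchanged for even $j$ and makes it zero for odd $j$. This proves the second claim, with $C_1=160C_0$.

*Step 4: low orders.* If $|\mathbf a|\le k$, then $E_Uh_{\mathbf a}(U\operatorname{diag}(x)U^*)$ is a symmetric polynomial in $x$ of degree at most $k$. It depends only on the first $k$ power sums. By (5) and the unitary invariance of $G$, its mean is $E[h_{\mathbf a}(G)\mid\mathcal G]$. Bessel's inequality for the function $\mathbb 1_{\mathcal G}/P(\mathcal G)$ gives

$$\sum_{j=1}^kw_j(X)\le\frac1{P(\mathcal G)}-1\le4\cdot2^{-L}.$$

Finally, $w_{k+1}(X)=0$ because $k+1$ is odd. $\square$

Let $X$ be as in Lemma 4, and let $v$ be the first column of $U$. The matrix $X^0=X-\zeta L\sqrt n\,vv^*$ has $\|X^0\|\le4\sqrt n$. For $0<t\le1/40$, define symmetric matrices with zero diagonal by

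$$Y_e=\sqrt2\operatorname{Re}X_e,\qquad Y^0_e=\sqrt2\operatorname{Re}X^0_e,\qquad B_e=\sin(tY_e),\qquad B^0_e=\sin(tY^0_e).$$

For any signs $\xi_1,\dots,\xi_n$, replacing $U$ by $\operatorname{diag}(\xi)U$ multiplies the entry $ij$ of each of these matrices by $\xi_i\xi_j$ and preserves their joint law. I call this *sign invariance*.

**Lemma 5:** For an absolute constant $C$ and all real numbers $z_e$,

$$E\exp\Big(\sum_ez_eB_e^0\Big)\le\exp\Big(Ct^2\sum_ez_e^2\Big), \tag{6}$$

and the same holds with $tY^0$ in place of $B^0$. Moreover, $\|B\|_{\infty\to1}\ge tLn^{3/2}/10$ with probability tending to one, uniformly in $t$ and $L$. $\square$

**Proof of Lemma 5:** Condition on $x$ and $\zeta$. The map $U\mapsto X^0$ is $8\sqrt n$-Lipschitz, and the $Y^0_e$ are among the orthonormal coordinates of $X^0$. By sign invariance, $Y^0_e$ and $B^0_e$ have mean zero. So (F4) gives (6) and its analogue.

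A union bound over the $4^n$ pairs of sign vectors then gives $\|B^0\|_{\infty\to1}\le Ctn^{3/2}$ with probability tending to one. Since $L\to\infty$, it suffices to show that $\|B-B^0\|_{\infty\to1}\ge tLn^{3/2}/8$ with probability tending to one.

Let $\vartheta_i$ be the argument of $v_i$. Put $\omega_{ij}=\zeta\cos(\vartheta_i-\vartheta_j)$ and

$$y_{ij}=Y_{ij}-Y^0_{ij}=\sqrt{2n}\,L\,|v_i||v_j|\,\omega_{ij}.$$

Then $\sum_ey_e^2\le L^2n$ and $\sum_e(Y_e^0)^2\le16n^2$. The mean value theorem, the bound $|1-\cos z|\le|z|$, and the Cauchy–Schwarz inequality give

$$\sum_e|B_e-B^0_e-ty_e|\le t^2\sum_e|y_e|\,(|Y^0_e|+|y_e|)\le5t^2Ln^{3/2}\le tLn^{3/2}/8 .$$

The matrix $[\cos(2\vartheta_i-2\vartheta_j)]$ is positive semidefinite, and $\cos^2z=(1+\cos2z)/2$. Therefore

$$\sum_e\omega_ey_e\ge\sqrt{2n}\,L\left(\tfrac14\|v\|_1^2-\tfrac12\right).$$

The vector $v$ is distributed as a normalized complex Gaussian vector, so $\|v\|_1^2/n\to\pi/4$ in probability. Since $\sqrt2\pi/16>1/4$, the last display exceeds $Ln^{3/2}/4$ with probability tending to one. On that event, $\sum_e\omega_e(B_e-B_e^0)\ge tLn^{3/2}/8$.

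By the addition formula for the cosine, this sum is $\zeta/2$ times a sum of two quadratic forms of $B-B^0$, in the vectors $(\cos\vartheta_i)_i$ and $(\sin\vartheta_i)_i$. It is therefore at most $\|B-B^0\|_{\infty\to1}$. $\square$

**Proof of Theorem 2:** Let $\ell=\sqrt{\ln n}$ for part (i) and $\ell=1$ for part (ii). Let $k\ge2$ be the smallest even integer with $a_{k+2}>b_{k+2}/\ell$. It is bounded in terms of $\delta$ and $K$, so constants may depend on it. The monotonicity of the two sequences gives

$$b_{k+2}/\ell\le\psi(\ell)\le a_{k+2},\qquad\text{and}\qquad\psi(\ell)\le b_k/\ell\ \text{ if }k\ge4. \tag{7}$$

Below, $c_0>0$ is a small constant that is chosen last.

Call a set $H$ of pairs *even* if every agent belongs to an even number of its pairs. If the law of $A$ is sign invariant, then $EA^H=0$ unless $H$ is even. An even set splits into cycles. Listing their lengths and their vertices shows that there are at most $(2n)^m$ even sets of size $m$.

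*The case $k=2$.* Take $A_{ij}=\theta\zeta\xi_i\xi_j$ for $i\neq j$, with independent uniform signs and $\theta=c_0V^{-1/8}/\sqrt d\le1$. Only even sets of even size contribute to $\chi(A)$, and these have at least four pairs. Thus

$$V\chi(A)\le V\sum_{m\ge4}(2d\theta^2)^m\le32c_0^8 .$$

Also $\|A\|_{\infty\to1}=\theta n(n-1)$. Lemma 2 gives $\lambda^\star\ge c_0a_4/8\ge c_0\psi(\ell)/8$.

*The case $k\ge4$.* Put $L=c_0\,\ell\,\psi(\ell)/\sqrt p$. By (7),

$$c_0n^{1/(k+2)}\le L\le c_0n^{1/k}.$$

Lemma 4 therefore applies when $c_0\le c_1$ and $n$ is large. Write $w_j=w_j(X)$ and $\varepsilon_n=4\cdot2^{-L}$. The number $\varepsilon_n$ tends to zero faster than any power of $n$.

*Part (i).* Put $\bar y=C_2\sqrt{\ln n}$, and let $\mathcal E$ be the event $\max_e|Y_e|\le\bar y$. The entries of $Y^0$ are sub-Gaussian by Lemma 5. The entries of $Y-Y^0$ are at most $\sqrt2$ in absolute value when $\max_i|v_i|^2\le n^{-3/4}$, and this fails with probability at most $n(1-n^{-3/4})^{n-1}$. We can therefore choose $C_2\ge1$, depending only on $K$, so that $P(\mathcal E^c)\le n^{-K-1}$ for large $n$.

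Take $t=\sqrt p/\bar y$, so that $tL=c_0\psi(\ell)/C_2$. Let $A$ have the law of $B/\sqrt p$ conditional on $\mathcal E$. Its entries lie in $[-1,1]$. Since every factor $1+B_eB_e'$ is nonnegative,

$$1+\chi(A)\le P(\mathcal E)^{-2}\,E\prod_e(1+B_eB'_e)=P(\mathcal E)^{-2}\Big(1+\sum_{H\neq\emptyset}(EB^H)^2\Big).$$

The Hermite expansion $\sin(ty)=\sum_{j\ge1}f_jh_j(y)$ has $f_j^2\le t^{2j}/j!$, so $\sum_jf_j^2(2t^2)^{-j}<1$. Expanding $B^H$ and applying the Cauchy–Schwarz inequality gives

$$(EB^H)^2\le\sum_{\mathbf a}(2t^2)^{|\mathbf a|}\big(Eh_{\mathbf a}(X)\big)^2,$$

where $\mathbf a$ runs over the multi-indices supported exactly on the coordinates $\{Y_e\}_{e\in H}$. These families are disjoint for different $H$. By Lemma 4 and $tL\le c_0a_{k+2}$,

$$\sum_{H\ne\emptyset}(EB^H)^2\le\sum_{j\ge1}(2t^2)^jw_j\le\varepsilon_n+\sum_{j\ge k+2}(2C_1^2t^2L^2)^j\le\varepsilon_n+\frac{2(2C_1^2c_0^2)^{k+2}}V .$$

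So $V\chi(A)\le\gamma$ when $c_0$ is small and $n$ is large. By Lemma 5, $\|A\|_{\infty\to1}\ge tLn^{3/2}/(10\sqrt p)$ with probability tending to one. Lemma 2 gives $\lambda^\star\ge tL/40=c_0\psi(\ell)/(40C_2)$.

*Part (ii).* Take $t=1/40$ and $A=B$. Once $V\chi(A)\le\gamma$ is established, Lemmas 2 and 5 give $\lambda^\star\ge\sqrt p\,L/1600=c_0\psi(1)/1600$.

Put $m_0=1/(12C_1^2pL^2)$. We have $\sqrt p\,L\le c_0a_{k+2}$, $L\le c_0n^{1/4}$, and $d\le n^{1/6}$. Hence

$$Vm_0^{-(k+2)}\le(12C_1^2c_0^2)^{k+2}\qquad\text{and}\qquad m_0\ge\frac{n^{1/3}}{12C_1^2c_0^2}. \tag{8}$$

I bound the contributions to $\chi(A)$ of sets with $|H|\le m_0$ and $|H|>m_0$ separately.

For the small sets, define polynomials on Hermitian matrices by

$$\phi_j(Z)=\sum_{|\mathbf a|=j}Eh_{\mathbf a}(X)\frac{Z^{\mathbf a}}{\sqrt{\mathbf a!}},$$

where $Z^{\mathbf a}$ is a monomial in the coordinates of $Z$. The Hermite generating function gives, for complex $z$,

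$$E\exp(z\operatorname{tr}ZX)=\exp(z^2\|Z\|_F^2/2)\sum_jz^j\phi_j(Z). \tag{9}$$

The law of $X$ is unitarily invariant, so $\phi_j(Z)=E_U\phi_j(UZU^*)$. By the Cauchy–Schwarz inequality and the multinomial theorem,

$$\phi_j(Z)^2\le w_j\sum_{|\mathbf a|=j}\frac{\big(E(UZU^*)^{\mathbf a}\big)^2}{\mathbf a!}=w_j\,\frac{E(\operatorname{tr}ZUZU^*)^j}{j!}.$$

Applying (3) to each column of $\kappa$ shows that every denominator in the expansion (F2) is at least $(n/3)^j$. If $\operatorname{tr}Z=0$, then $|\operatorname{tr}Z^l|\le\|Z\|_F^l$ for all $l\ge1$, and so $\sum_\kappa s_\kappa(Z)^2\le\|Z\|_F^{2j}$. Thus

$$\phi_j(Z)^2\le w_j\,\big(3\|Z\|_F^2/n\big)^j\qquad\text{when }\operatorname{tr}Z=0. \tag{10}$$

Fix $H$ with $1\le|H|=m\le m_0$. For independent uniform signs $(\epsilon_e)_{e\in H}$, let $Z_\epsilon$ be the real symmetric matrix with entries $\epsilon_e/\sqrt2$ on $H$ and zeros elsewhere. Then $\operatorname{tr}Z_\epsilon=0$, $\|Z_\epsilon\|_F^2=m$, and

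$$A^H=\mathrm i^{-m}E_\epsilon\big[\epsilon^H\exp(\mathrm it\operatorname{tr}Z_\epsilon X)\big].$$

Take expectations and use (9). The terms with $j<m$ vanish, because $\phi_j(Z_\epsilon)$ has degree at most $j$ in the signs. By (10),

$$|EA^H|\le\sum_{j\ge m}\sqrt{w_j}\,(3m/n)^{j/2}.$$

Put $\eta_m=C_1L\sqrt{3m/n}$. Then $2d\eta_m^2=m/(2m_0)\le1/2$, and so $\eta_m\le1/2$. By Lemma 4,

$$(EA^H)^2\le8\eta_m^{2\max\{m,k+2\}}+2(k+1)\,\varepsilon_n\,\mathbb 1\{m\le k+1\}.$$

Sum over even sets, using $2d\ge1$:

$$\sum_{1\le|H|\le m_0}p^{|H|}(EA^H)^2\le8\sum_{m\le m_0}\Big(\frac m{2m_0}\Big)^{\max\{m,k+2\}}+Cd^{k+1}\varepsilon_n\le Cm_0^{-(k+2)}+Cd^{k+1}\varepsilon_n. \tag{11}$$

The last step bounds each summand by $2^{-m}(m/m_0)^{k+2}$.

For the large sets, since $2p\le1$,

$$\sum_{|H|>m_0}p^{|H|}(EA^H)^2\le2^{-m_0}E\prod_e(1+2pA_eA'_e)\le2^{-m_0}E\exp\Big(2p\sum_eA_eA'_e\Big).$$

Write $A=B^0+Q$, where $|Q_e|\le2$ and $\sum_eQ_e^2\le L^2n$. Then

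$$\sum_eA_eA'_e=\sum_eB^0_eA'_e+\sum_eQ_e(B^0_e)'+\sum_eQ_eQ'_e .$$

By Hölder's inequality, it suffices to bound the exponential moment of $6p$ times each of the three sums. For each of the first two, conditioning on one copy and applying (6) to the other gives the bound $\exp(Cd^2)$.

By sign invariance, $6p$ times the third sum has the law of $\Sigma=6p\sum_{i<j}\xi_i\xi_jQ_{ij}Q'_{ij}$, where the $\xi_i$ are independent uniform signs. Given $Q$ and $Q'$, its mean is zero and its variance is at most $144p^2L^2n\le144n^{-1/6}$. By (F3) and $q!\ge(q/3)^q$,

$$E\exp(\Sigma)\le1+\sum_{q\ge2}\big(36n^{-1/12}\big)^q\le2$$

for large $n$. Since $d^2\le n^{1/3}$, the second bound in (8) shows that for small $c_0$

$$\sum_{|H|>m_0}p^{|H|}(EA^H)^2\le2^{1-m_0}\exp(Cd^2)\le\exp(-n^{1/3}). \tag{12}$$

Combining (8), (11), (12), and $V\le n^K$ gives

$$V\chi(A)\le C(12C_1^2c_0^2)^{k+2}+o(1).$$

This is below $\gamma$ when $c_0$ is small and $n$ is large. $\square$

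### A.3 Theorem 3

**Proof of Theorem 3:** Let the $A_e$ be independent uniform signs, so that $\chi(A)=0$. For every realization, averaging $\|A\varphi\|_1$ over uniform sign vectors $\varphi$ and applying Khintchine's inequality gives

$$\|A\|_{\infty\to1}\ge n\sqrt{(n-1)/2}\ge n^{3/2}/2 .$$

Lemma 2 gives $\lambda^\star\ge\sqrt p/8$.

Now suppose that $d\ge1$ and $\ln V/\ln n\to\infty$. For each fixed even $k\ge4$, eventually $a_k\le n^{-1/2}\le b_k$. Theorem 1 then bounds $\lambda^\star$ by $\sqrt p\;n^{1/k}$ times a constant that depends only on $k$, $\alpha$, and $\beta$. Since $k$ is arbitrary, the second claim follows. $\square$
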